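\documentclass{lmcs}
\usepackage{amssymb,mathtools}

\newcommand{\core}{\textup{core}}
\newcommand{\adom}{\textup{adom}}
\newcommand{\dist}{\textup{edit-dist}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\cd}{\mathrel{:\!-}}

\title{Convergence of Query Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ten Cate, Kolaitis and Lutz asked whether repeatedly repairing a conjunctive query (CQ), on examples labeled by a target query, converges to the target. We answer this for their edit-distance repairs, over any fixed schema and arity. If every example is eventually shown and none is forgotten, convergence is guaranteed for all initial queries and all schedules of examples if and only if the core of the target is c-acyclic. If the core is cyclic and no atom repeats an existential variable, suitable initial queries diverge even when the examples arrive one at a time in order of size.

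We then give a strategy that always converges. If the system may also ask the user to label examples, any CQ at edit distance $d$ from a given CQ with $n$ atoms is found with $O(d\log(n+d))$ questions. The questions have size polynomial in $n+d$ and in the user's counterexamples, and can be computed in randomized polynomial time with a $\Sigma^p_2$-oracle. For deterministic strategies and Boolean CQs over two binary relations, the number of questions is asymptotically optimal, while counterexamples alone require $(n+d)^{\Theta(d)}$ rounds.
\end{abstract}

\maketitle

\section{Introduction}

A faulty query is seldom fixed in one step. The user reports a wrong or missing answer, the query is changed, and the user finds the next error. Ten Cate, Kolaitis and Lutz~\cite{repairs} formalized a single step of this process: a \emph{repair} of a query $q$ is a query that fits the labeled examples and is as close to $q$ as possible. Among the notions of closeness that they compared for conjunctive queries (CQs), the edit distance between cores behaved best. Their paper ends by asking whether repeated repair converges to the query that the user has in mind. The following example shows what can go wrong.

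\begin{exa}\label{ex:loop}
The user intends $q^*()\cd R(x,x)$ but has written
\[q()\cd R(x,y),R(y,z),R(z,x),\]
a tournament on three variables. Suppose that the current query is a tournament on $j\geq3$ variables, and that the user reports the loop-free complete digraph on $j$ values as a negative example. A fitting CQ either has a loop or is not $j$-colorable. In the first case it is equivalent to $q^*$ and lies at distance $\binom j2+1>j$. In the second case its core has at least $\binom{j+1}2$ atoms, and the nearest such queries are tournaments on $j+1$ variables, at distance $j$. So every repair is a larger tournament, and the process moves away from $q^*$ forever.
\end{exa}

We show that such divergence is possible for every cyclic target and for no other. We then ask how much feedback is needed when the system is free to choose its strategy. Repairing a query is worthwhile if the user's effort depends on the size of the mistake rather than on the size of the query. We show that this can be achieved for all CQs, up to a logarithmic factor.

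\paragraph{Overview of contributions}
The schema and the query arity are fixed throughout. In Sections~\ref{sec:repeated} and~\ref{sec:divergence}, every example is eventually shown, and each query is an edit-distance repair of its predecessor with respect to all examples shown so far.
\begin{enumerate}
\item[(a)] The process converges for all initial queries and all schedules of examples if and only if the core of the target is c-acyclic (Theorem~\ref{thm:dichotomy}). Otherwise there are an initial query and a schedule, which may show examples in batches, for which the distance to the target tends to infinity however ties are broken.
\item[(b)] Suppose that the core of the target is cyclic and that no atom repeats an existential variable. If the examples arrive one at a time in order of size, there is a deadline, independent of the initial query, after which a run that has not converged never will. Some initial queries miss it. For random examples from a broad class of distributions, suitable initial queries diverge with probability arbitrarily close to~1 (Theorem~\ref{thm:deadline}).
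\end{enumerate}
In Section~\ref{sec:interactive}, the system proposes queries and the user answers with counterexamples. The initial query has $n$ atoms and lies at edit distance $d$ from the target.
\begin{enumerate}
\item[(c)] For Boolean CQs over one binary relation, no syntax-independent operator that sees only the current query and the latest counterexample always converges (Theorem~\ref{thm:memoryless}). With full memory, $(n+d)^{O(d)}$ proposals suffice.
\item[(d)] If the system may also ask for the labels of examples, $O(d\log(n+d))$ questions suffice for arbitrary CQs (Theorem~\ref{thm:fast}). The proposals have size $O(n+d)$, and the examples have size polynomial in $n+d$ and the largest counterexample. They can be computed in randomized polynomial time with a $\Sigma^p_2$-oracle.
\item[(e)] For deterministic strategies and Boolean CQs over two binary relations, the bound in~(c) is optimal up to the constant in the exponent, and the bound in~(d) up to a constant factor (Theorem~\ref{thm:lower}).
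\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:repeated} defines repeated repair and states the dichotomy, whose main direction is proved in Section~\ref{sec:divergence}. Section~\ref{sec:interactive} treats interactive strategies, and Section~\ref{sec:discussion} lists what remains open.

\paragraph{Related work}
A CQ is characterized by finitely many examples exactly if its core is c-acyclic~\cite{ACKT,tCD}. This gives the easy direction of~(a). It does not give the converse: repairing the \emph{initial} query each time converges for every target (Remark~\ref{rem:anchored}). Our notion of convergence is Gold's identification in the limit~\cite{Gold}, and conflicts between minimal change and convergence are known in belief revision~\cite{Kelly}. Lemma~\ref{lem:gadget} uses the standard random construction for sparse incomparability~\cite{Erdos,FV}. What matters here is that it can be made polylogarithmic in the examples. Section~\ref{sec:loops} uses the familiar device of replacing the edges of a clique by copies of a fixed structure~\cite{HN}.

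The model of Section~\ref{sec:interactive} is Angluin's~\cite{Angluin}. The goal of being polynomial in $d$ and polylogarithmic in $n$ comes from \emph{theory revision with queries}, where it was reached for several propositional classes and shown to be impossible for some monotone DNF formulas~\cite{GST,GSST}. CQs can be learned from scratch in polynomial time~\cite{tCDK,tCD}, but that algorithm asks at least one question per atom of the target. General bounds based on certificates~\cite{HPRW,CF}, together with preservation of CQs under homomorphisms and products, can be used to identify one of $N$ CQs with $O(\log N)$ questions of unrestricted size. The contribution of Lemma~\ref{lem:majority} is that small questions suffice. Its proof applies the product-and-minimize step of~\cite{tCDK} to a vote among the candidates. Replacing such a vote by a sample is an idea of~\cite{BCGKT}. For general programs, Chan and Cotterell~\cite{CC} bound the number of questions under the assumption that each is informative. For CQs, Lemma~\ref{lem:majority} takes the place of such an assumption.

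\section{Preliminaries}\label{sec:prelim}

\paragraph{Examples and Queries}
Fix a finite non-empty schema $\calS$, with arities between $1$ and $r$, and a query arity $k\geq0$. Constants in asymptotic notation may depend on both. An \emph{example} $e=(I,\mathbf a)$ is a finite set of facts with a $k$-tuple of values, and $|e|$ is its number of facts. We consider examples up to isomorphism, so there are finitely many of each size. For a finite set $F$ of examples, let $\|F\|=\sum_{e\in F}(|e|+1)$.

As in the treatment of edit distance in~\cite{repairs}, CQs have no constants, and their answer variables $\mathbf x=x_1,\dots,x_k$ are distinct and all occur in the body. The other variables are \emph{existential}. We identify a CQ, and more generally any set $A$ of atoms, with the example $(A,\mathbf x)$.

\paragraph{Homomorphisms, Cores, Products}
We write $e\to e'$ if there is a map on values that preserves the facts and the distinguished tuple. A CQ $p$ \emph{accepts} $e$ if $p\to e$ and \emph{rejects} it otherwise. It \emph{fits} a collection of labeled examples if it accepts the positive ones and rejects the negative ones. We have $p\equiv p'$ iff $p\to p'\to p$. The \emph{core} of $p$ is a smallest equivalent subset of its atoms. It is unique up to isomorphism, and all its endomorphisms are automorphisms. The direct product $e\times e'$ has at most $|e|\cdot|e'|$ facts, projects homomorphically to both factors, and is accepted by exactly the CQs that accept both.

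\paragraph{Edit Distance and Repairs}
Following~\cite{repairs}, $\dist(p,p')$ is the minimum of $|\core(p)\oplus\rho(\core(p'))|$ over bijective renamings $\rho$ that fix $\mathbf x$, where $\oplus$ is symmetric difference. Hence
\begin{equation}\label{eq:dist}
\bigl||\core(p)|-|\core(p')|\bigr|\;\leq\;\dist(p,p')\;\leq\;|\core(p)|+|\core(p')|.
\end{equation}
A \emph{repair} for $(q,E)$ is a CQ over $\calS$ that fits $E$ and, subject to this, has minimum distance to $q$.

\paragraph{Blocks and Cycles}
The \emph{blocks} of a CQ are the connected components of the graph on its atoms in which two atoms are adjacent if they share an existential variable. A CQ maps to an example iff each of its blocks does. A \emph{proper cycle} of length $g\geq2$ consists of distinct atoms $\alpha_1,\dots,\alpha_g$ and distinct existential variables $y_1,\dots,y_g$ such that $y_i$ occurs in $\alpha_i$ and $\alpha_{i+1}$ (indices modulo $g$). A \emph{loop} is an atom that repeats an existential variable. A set of atoms is \emph{c-acyclic} if it has neither a proper cycle nor a loop, and \emph{cyclic} otherwise. A \emph{loop block} is a block that has a loop but no proper cycle.

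\begin{thm}[\cite{FNT,ACKT,tCD}]\label{thm:duality}
For every finite c-acyclic set $K$ of atoms there is a finite set $D(K)$ of examples such that, for all examples $e$, we have $K\not\to e$ iff $e\to e'$ for some $e'\in D(K)$.
\end{thm}

\section{Repeated Repairs}\label{sec:repeated}

In this section and the next, $q^*$ is the target CQ, $T=\core(q^*)$, and $m=|T|$.

\begin{defi}
A \emph{presentation} of $q^*$ is a chain $E_1\subseteq E_2\subseteq\cdots$ of finite collections of examples, labeled according to $q^*$, in which every example eventually occurs. A \emph{run} from a CQ $q_0$ is a sequence $q_0,q_1,\dots$ in which $q_t$ is a repair for $(q_{t-1},E_t)$. It \emph{converges} if $q_t\equiv q^*$ for some $t$, and hence for all later $t$. Otherwise it \emph{diverges}.
\end{defi}

Let $\sigma_t$ be the size of a smallest example that does not occur in $E_t$. Then $\sigma_t\to\infty$.

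\begin{lem}\label{lem:large}
If a CQ $p$ fits $E_t$ and $T\not\to p$, then $|\core(p)|\geq\sigma_t$. Consequently, $\dist(q_t,q^*)\to\infty$ in every divergent run.
\end{lem}
\begin{proof}
The example $\core(p)$ is rejected by $T$ and accepted by $p$, so it does not occur in $E_t$. Once $E_t$ contains the positive example $T$, we have $q_t\to T$, so $q_t\not\equiv q^*$ implies $T\not\to q_t$. Now apply~\eqref{eq:dist}.
\end{proof}

\begin{thm}\label{thm:dichotomy}
If $\core(q^*)$ is c-acyclic, then every run on every presentation of $q^*$ converges. Otherwise, there are a CQ $q_0$ and a presentation of $q^*$ on which every run from $q_0$ diverges.
\end{thm}
\begin{proof}
Let $T$ be c-acyclic. Eventually $E_t$ contains the positive example $T$ and the negative examples $D(T)$. Then $q_t\to T$, and $T\to q_t$ by Theorem~\ref{thm:duality}. For cyclic $T$, the claim follows from Theorem~\ref{thm:deadline} if $T$ has no loop block, and from Theorem~\ref{thm:loops} if it has one.
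\end{proof}

\begin{rem}\label{rem:anchored}
It is also asked in~\cite{repairs} how repairing in stages compares with repairing at once. Up to equivalence, only finitely many CQs are as close to $q_0$ as $q^*$ is, and each one other than $q^*$ is eventually refuted. So for large $t$, every repair for $(q_0,E_t)$ is equivalent to $q^*$. By Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:large}, processing the same examples in stages can end arbitrarily far from $q^*$.
\end{rem}

\section{Divergence for Cyclic Targets}\label{sec:divergence}

To move from a large query to the target, a repair must delete almost every atom. Any small extension whose core stays large is cheaper.

\begin{lem}\label{lem:escape}
Let $A$ be a core CQ, and let $A^+$ be obtained from $A$ by adding at most $c$ atoms. If $|\core(A^+)|>2c+m$, then $\dist(A,A^+)<\dist(A,T)$.
\end{lem}
\begin{proof}
Let $A'=\core(A^+)\subseteq A^+$. Then
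\[|A\oplus A'|=|A|-|A'|+2|A'\setminus A|\leq|A|-|A'|+2c<|A|-m\leq\dist(A,T).\qedhere\]
\end{proof}

It remains to find small extensions that fit the new examples without becoming equivalent to the target. Proper cycles and loops need different constructions.

\subsection{Targets without Loop Blocks}

\begin{lem}\label{lem:gadget}
Let $m\geq1$. There is a constant $c_T$ such that, for every finite set $F$ of examples rejected by $T$, some CQ $C$ has the following properties:
\begin{enumerate}
\item $C\to T$, and $C$ rejects every example in $F$;
\item $C$ has no proper cycle of length at most $m$;
\item $|C|\leq c_T\log^{m+1}(\|F\|+2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Y$ be the set of existential variables of $T$, so $|Y|\leq rm$. Put
\[\lambda=\bigl\lceil 8m\bigl(rm\ln(r\|F\|+2)+2\bigr)\bigr\rceil,\qquad v=4m^2(mr\lambda)^m,\qquad s=\lambda v.\]
A \emph{copy} of an atom of $T$ is obtained by replacing each of its existential variables $y$, in all occurrences, by a variable $(y,i)$ with $i\in[v]$. For each atom of $T$, draw $s$ copies uniformly at random, with all $ms$ draws independent.

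For $e=(I,\mathbf a)\in F$, an \emph{assignment} is a map $f:Y\times[v]\to\adom(I)\cup\{*\}$, extended by $\mathbf x\mapsto\mathbf a$. It \emph{violates} an atom if it does not map it to a fact of $I$. For no choice of indices $(i_y)_{y\in Y}$ is $y\mapsto f(y,i_y)$ a homomorphism $T\to e$. Choosing the indices at random, we see that for some atom of $T$, at least a $1/m$ fraction of its copies are violated by $f$. By the Chernoff bound, $f$ violates fewer than $s/(2m)$ draws with probability at most $\exp(-s/(8m))$. There are at most $(r\|F\|)^{rmv}$ pairs $(e,f)$. So, except with probability at most $\exp(-2v)<1/2$, every assignment violates at least $s/(2m)$ draws.

A proper cycle of length $g$ among the draws is given by $g$ distinct draws and variables $y_1,\dots,y_g\in Y$ such that the $i$th and $(i+1)$st draws give $y_i$ the same index. A copy contains at most one variable $(y,\cdot)$ for each $y$, so $y_{i-1}\neq y_i$. The $g$ coincidences are therefore independent, and they all occur with probability $v^{-g}$. The expected number of proper cycles of length at most $m$ is thus at most
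\[\sum_{g=2}^m(msr/v)^g\leq m(mr\lambda)^m\leq s/(4m).\]
By Markov's inequality, there are fewer than $s/(2m)$ of them with probability at least $1/2$.

Fix an outcome with both properties, discard one draw from each of these cycles, and let $C$ consist of the remaining atoms. Every atom of $T$ retains a copy, so all answer variables occur in $C$. The map $(y,i)\mapsto y$ shows that $C\to T$. Every assignment still violates an atom, so $C$ rejects all of $F$. Finally, $|C|\leq ms=4m^3(mr)^m\lambda^{m+1}$.
\end{proof}

Call step $t$ of a presentation \emph{slow} if $E_t$ contains $T$ and all of $D(K)$ for each c-acyclic block $K$ of $T$, and
\[\sigma_t>2c_T\log^{m+1}(\|E_{t+1}\setminus E_t\|+2)+m.\]

\begin{prop}\label{prop:trap}
Let $T$ be cyclic and without loop blocks. If step $t$ is slow, then in every run $q_t\not\equiv q^*$ implies $q_{t+1}\not\equiv q^*$.
\end{prop}
\begin{proof}
Let $A=\core(q_t)$. Since $A$ fits $E_t$, we have $A\to T$, and hence $T\not\to A$. Apply Lemma~\ref{lem:gadget} to the negative examples in $E_{t+1}\setminus E_t$, and let $A^+=A\cup C$, where $A$ and $C$ share only answer variables. Then $A^+\to T$, so $A^+$ accepts all positive examples. The old negative examples are rejected by $A$ and the new ones by $C$. Thus $A^+$ fits $E_{t+1}$.

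We claim that $T\not\to A^+$. Suppose $h:T\to A^+$. Its composition with $A^+\to T$ is an automorphism, so $h$ is injective and maps existential variables to existential variables. Each block of $T$ is therefore mapped into $A$ or into $C$. A block with a proper cycle must be mapped into $A$, because the image of the cycle is a proper cycle of length at most $m$. Every other block $K$ is c-acyclic. The members of $D(K)$ are negative examples in $E_t$, so $A$ rejects them, and $K\to A$ by Theorem~\ref{thm:duality}. Hence $T\to A$, a contradiction.

Lemma~\ref{lem:large} now gives $|\core(A^+)|\geq\sigma_t>2|C|+m$. By Lemma~\ref{lem:escape}, the fitting query $A^+$ is strictly closer to $q_t$ than $q^*$ is.
\end{proof}

A presentation is \emph{gradual} if $\log(\|E_{t+1}\setminus E_t\|+2)=\sigma_t^{o(1)}$ as $t\to\infty$. Listing the examples one at a time in order of size is gradual, since the next example has size $\sigma_t$.

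A distribution $\mu$ on examples is \emph{regular} if, for some $c\geq1$, every example $e$ has probability at least $2^{-(|e|+2)^c}$, and $\Pr_\mu[|e|>s^c]\leq2^{-s}$ for all large $s$. For instance, one may pick $j\geq1$ with probability $2^{-j}$, include each fact over $j$ values with probability $1/2$, and pick the tuple uniformly.

\begin{thm}\label{thm:deadline}
Let $\core(q^*)$ be cyclic and without loop blocks.
\begin{enumerate}
\item For every gradual presentation there is a $t_0$ such that every run with $q_{t_0}\not\equiv q^*$ diverges. In particular, all runs from $q_0$ diverge if $q_0\not\equiv q^*$ fits $E_{t_0}$, and such a $q_0$ exists.
\item Let $E_t$ consist of the first $t$ of a sequence of independent draws from a regular distribution. For every $\delta>0$ there is a CQ $q_0$ such that, with probability at least $1-\delta$, all runs from $q_0$ diverge.
\end{enumerate}
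\end{thm}
\begin{proof}
For $S\geq0$, let $C_S$ be given by Lemma~\ref{lem:gadget} for all negative examples of size at most $S$. It agrees with $q^*$ on all examples of size at most $S$. Moreover $C_S\not\equiv q^*$: as in the previous proof, a homomorphism $T\to C_S$ would turn a proper cycle of $T$ into one of length at most $m$ in $C_S$.

1. All steps from some $t_0$ on are slow, so Proposition~\ref{prop:trap} applies. If $q_0$ fits $E_{t_0}$, then $q_{t_0}\equiv q_0$. We may take $q_0=C_S$ for large $S$.

2. Let $s_t=(\frac12\log_2t)^{1/c}-2$. Each example of size at most $s_t$ has probability at least $t^{-1/2}$. So there are at most $\sqrt t$ of them, and one is missing from $E_t$ with probability at most $\sqrt t\exp(-\sqrt t)$. For large $t$, draw $t+1$ has more than $(2\log_2t)^c$ facts with probability at most $t^{-2}$. By the Borel--Cantelli lemma, we almost surely obtain a gradual presentation. Hence there are $t_0$ and $S$ such that, with probability at least $1-\delta$, all steps from $t_0$ on are slow and the first $t_0$ examples have size at most $S$. Take $q_0=C_S$.
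\end{proof}

\begin{rem}
Some limit on the speed of the presentation is necessary. By~\eqref{eq:dist}, $|\core(q_{t+1})|\leq2|\core(q_t)|+m$ in every run. So if $\sigma_t/2^t$ is unbounded, all runs converge by Lemma~\ref{lem:large}.
\end{rem}

\subsection{Targets with a Loop Block}\label{sec:loops}

The query $C$ of Lemma~\ref{lem:gadget} keeps the loops of $T$. For loop blocks we generalize Example~\ref{ex:loop} instead.

Let $K$ be a loop block of $T$, and let $\alpha\in K$ repeat the existential variable $z$. Obtain $T'(z,z')$ from $T$ by replacing one occurrence of $z$ in $\alpha$ by a new variable $z'$. We write $T'(a,b)$ for a copy of $T'$ with $a,b$ in place of $z,z'$ and with fresh names for the other existential variables. For $j\geq2$, take new variables $u_1,\dots,u_j$ and let
\[G_j=\bigcup_{i\neq i'}T'(u_i,u_{i'}).\]

\begin{lem}\label{lem:cliques}
We have $G_j\to G_{j+1}\to T$ and $T\not\to G_j$. If $G_j\to e$ and $T\not\to e$, then $|e|\geq j(j-1)$.
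\end{lem}
\begin{proof}
Clearly $G_j\to G_{j+1}$. Sending each $u_i$ to $z$, and every other variable to its original, gives $\pi:G_j\to T$. Suppose $h:T\to G_j$. Then $\pi\circ h$ is an automorphism, so $h(T)$ contains an atom that $\pi$ maps to $\alpha$, and $\pi$ is injective on the variables of $h(T)$. But every such atom contains two different variables $u_i,u_{i'}$, a contradiction.

A homomorphism $G_j\to e$ that identifies two of the $u_i$ yields $T\to e$. If it identifies none, the $j(j-1)$ split copies of $\alpha$ have distinct images.
\end{proof}

\begin{lem}\label{lem:twin}
There is a $j_0$ such that the following holds for all $j\geq j_0$. If $A$ is a CQ with $G_j\to A\to T$ and $T\not\to A$, then adding at most $2jm$ atoms to $A$ yields a CQ $A^+$ with $G_{j+1}\to A^+\to T$ and $T\not\to A^+$.
\end{lem}
\begin{proof}
Fix $g:A\to T$. The \emph{type} of a variable $a$ of $A$ consists of $g(a)$ and the set of pairs $(K',y)$, with $K'\subseteq K$, such that some homomorphism $K'\to A$ sends the variable $y$ to $a$. The number of types is bounded in terms of $T$; let $j_0$ exceed this bound. Let $a_1,\dots,a_j$ be the images of $u_1,\dots,u_j$ under a homomorphism $G_j\to A$. Two of them have the same type, say $a_1$ and $a_2$.

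Obtain $A^+$ by adding $T'(w,a_i)$ and $T'(a_i,w)$ for all $i\leq j$, where $w$ is new. Then $G_{j+1}\to A^+$. Each added copy has a homomorphism to $A$ that fixes $a_i$ and sends $w$ to $a_1$ (if $i\neq1$) or to $a_2$ (if $i=1$). Together with the identity on $A$, this gives for each atom $\gamma$ of $A^+$ a map $\phi_\gamma$ that sends $\gamma$ to an atom of $A$. Any two of these maps send a common variable to variables of the same type. So the maps $g\circ\phi_\gamma$ agree with each other, and $A^+\to T$.

Suppose $h:T\to A^+$. For $\beta\in K$, the map $h_\beta=\phi_{h(\beta)}\circ h$ sends $\beta$ to an atom of $A$. For each existential variable $y$ of $K$, the variables $h_\beta(y)$, with $\beta$ containing $y$, have a common type $\tau_y$. Since $K$ is a block without proper cycles, the simple graph that joins its atoms to their existential variables is a tree. Root it at $z$, and let $K_y$ and $K_\beta$ be the sets of atoms in the subtrees at $y$ and at $\beta$.

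We show, from the leaves upwards, that for every $a$ of type $\tau_y$ the assignment $y\mapsto a$ extends to a homomorphism $K_y\to A$. Let $\beta$ be a child of $y$. By the induction hypothesis for the children of $\beta$, the map $h_\beta$ extends to $K_\beta$. So $(K_\beta,y)$ belongs to $\tau_y$, and some homomorphism $K_\beta\to A$ sends $y$ to $a$. These homomorphisms combine, since the sets $K_\beta$ share only $y$ and answer variables.

Thus $K\to A$. The other blocks of $T$ are contained in $T'$, which maps to $A$. Hence $T\to A$, a contradiction.
\end{proof}

\begin{thm}\label{thm:loops}
If $\core(q^*)$ has a loop block, there are a CQ $q_0$ and a presentation of $q^*$ on which every run from $q_0$ diverges.
\end{thm}
\begin{proof}
Take $j_0\geq5m$ as in Lemma~\ref{lem:twin}. Let $q_0=G_{j_0}$, $s_0=|q_0|$ and $s_{t+1}=2s_t+m$. Let $E_t$ consist of all examples of size at most $s_t$ on which $G_{j_0+t}$ and $T$ agree. By Lemma~\ref{lem:cliques}, these collections increase and exhaust all examples. We show by induction that, in every run, $A=\core(q_t)$ and $j=j_0+t$ satisfy
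\[G_j\to A\to T,\qquad T\not\to A,\qquad |A|\leq s_t.\]
For $t=0$ this follows from Lemma~\ref{lem:cliques}. For the step, take $A^+$ from Lemma~\ref{lem:twin}. It fits $E_{t+1}$, because $G_{j+1}\to A^+\to T$. By Lemma~\ref{lem:cliques}, $|\core(A^+)|\geq(j+1)j>4jm+m$. By Lemma~\ref{lem:escape}, $A'=\core(q_{t+1})$ is therefore not equivalent to $T$. By~\eqref{eq:dist}, $|A'|\leq|A|+\dist(A,T)\leq s_{t+1}$. Since $T$ is a positive example in $E_{t+1}$, we have $A'\to T$, and so $T\not\to A'$. Finally, if $G_{j+1}\not\to A'$, then $A'$ itself is a negative example in $E_{t+1}$, which is impossible.
\end{proof}

\section{Interactive Repairs}\label{sec:interactive}

We now let the system choose its strategy. It receives a CQ $q$ and may ask two kinds of \emph{questions}.
\begin{itemize}
\item A \emph{proposal} is a CQ $p$. If $p\equiv q^*$, the user approves it and the process ends. Otherwise the user returns an arbitrary \emph{counterexample}, that is, a correctly labeled example that $p$ does not fit.
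\item A \emph{membership question} is an example, and the user returns its label.
\end{itemize}
Proposals need not be repairs, and the user is no longer obliged to show every example. Throughout, $n,d\geq1$ are such that $|q|\leq n$ and $\dist(q,q^*)\leq d$. The system does not know $d$.

Let $V_d$ be the set of CQs obtained from $\core(q)$ by deleting at most $d$ atoms and adding at most $d$ atoms, over the variables of $\core(q)$ and $rd$ fixed new ones. Then $|V_d|\leq(n+d)^{O(d)}$, and every CQ within distance $d$ of $q$ is equivalent to a member of $V_d$.

\subsection{Counterexamples Only}

A \emph{memoryless operator} $\Phi$ maps a CQ and a labeled example to a CQ, in such a way that $p\equiv p'$ implies $\Phi(p,e)\equiv\Phi(p',e)$. This covers repairing with respect to the latest counterexample under any proximity pre-order in the sense of~\cite{repairs}, with any syntax-independent rule for breaking ties.

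\begin{thm}\label{thm:memoryless}
For every memoryless operator $\Phi$ on Boolean CQs over one binary relation, there are CQs $q^*$ and $q_0$ and an infinite sequence $q_{t+1}=\Phi(q_t,e_t)$ in which every $e_t$ is a counterexample to $q_t$.
\end{thm}
\begin{proof}
Let $B()\cd R(x,y),R(y,x)$, and let $Z_j$ be the symmetric cycle of odd length $j\geq3$. Let $p_0$ be the result of applying $\Phi$ to $B$ and the example $B$, labeled negative.

Start from $p_0$ with target $B$, and answer each $p\not\equiv B$ as follows. If $B\not\to p$, return $p$ as a negative example. Otherwise $p\not\to B$, so the underlying graph of $p$ has a closed walk of odd length. Return a longer odd cycle $Z_j$ as a positive example. If this goes on forever, we are done.

Otherwise, finitely many examples lead from $p_0$ to a query equivalent to $B$. Let $J\geq3$ be odd and at least every $j$ that was used. Since $B\to Z_J\to Z_j$, all these examples are also correctly labeled for the target $Z_J$. For this target, $B$ is a negative example, and it leads from the query $B$ back to $p_0$. The user can repeat this cycle forever.
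\end{proof}

With memory, one can always propose a repair of the initial query $q$ with respect to all counterexamples so far. These proposals are pairwise inequivalent and lie within distance $d$ of $q$, so there are at most $|V_d|\leq(n+d)^{O(d)}$ of them. Theorem~\ref{thm:lower} shows that, in general, no deterministic strategy does substantially better without membership questions.

\subsection{Membership Questions}

We would like each answer to eliminate a constant fraction of the candidate queries. The next lemma says that if no small example divides the candidates, then on small examples their majority vote is itself a small CQ. Let $e_0$ be the example that has all facts over $\max(k,1)$ values and a repetition-free tuple. Every CQ accepts it.

\begin{lem}\label{lem:majority}
Let $V$ be a finite non-empty multiset of CQs with at most $m$ atoms each, where $m\geq1$, and let $L\geq|e_0|$. Write $\pi(e)$ for the fraction of $V$ that accepts $e$. Then one of the following holds.
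\begin{enumerate}
\item Some example $e$ with $|e|\leq3mL$ has $1/3\leq\pi(e)\leq2/3$.
\item There is a CQ $p$ with $|p|<3m$ such that $\pi(e)>2/3$ whenever $p$ accepts $e$, and $\pi(e)<1/3$ whenever $p$ rejects $e$ and $|e|\leq L$.
\end{enumerate}
\end{lem}
\begin{proof}
Assume that~(1) fails. Call $e$ \emph{popular} if $\pi(e)>2/3$, and \emph{critical} if it is popular and ceases to be so when any fact is deleted. Homomorphisms preserve popularity, and every popular example contains a critical one. Let $\mathcal H$ be the set of critical examples of size at most $3mL$. It is non-empty, since $e_0$ is popular.

Let $p\in\mathcal H$, and let $f$ be a fact of $p$. Since~(1) fails, $\pi(p\setminus\{f\})<1/3$. So more than a third of $V$ accept $p$ and reject $p\setminus\{f\}$. A single member of $V$ does this for at most $m$ facts $f$, because all of them lie in the image of any one homomorphism to $p$. Double counting gives $|p|<3m$.

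Choose $p\in\mathcal H$ with as many values as possible. Let $e$ be popular with $|e|\leq L$. Then $\pi(p\times e)>1/3$ and $|p\times e|\leq3mL$. Since~(1) fails, $p\times e$ is popular, and so it contains some $p'\in\mathcal H$. The image of the projection $p'\to p$ is popular, and hence is all of $p$. By the choice of $p$, the projection is also injective. It is therefore an isomorphism, and $p\to p'\to e$.

The distinguished values of $p$ occur in facts, because some CQ accepts $p$. They are distinct, because $p\to e_0$. So $p$ is a CQ. Every example that it accepts is popular. An example of size at most $L$ that it rejects is not popular, and so has $\pi(e)<1/3$.
\end{proof}

\begin{prop}\label{prop:finite}
Let $V$ be a set of $N\geq1$ CQs with at most $m$ atoms each, where $m\geq1$. There is a strategy that, after at most $3\log_2N+2$ questions, either has a proposal approved or correctly reports that no member of $V$ is equivalent to $q^*$. Its proposals have fewer than $3m$ atoms. Its membership questions have $O(m(m+\ell))$ facts, where $\ell$ is the size of the largest counterexample so far.
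\end{prop}
\begin{proof}
Maintain the set $W\subseteq V$ of candidates that fit all labels received, and stop if it becomes empty. Apply Lemma~\ref{lem:majority} to $W$ with $L=\max(m,|e_0|,2\ell)$. In case~(1), ask for the label of $e$. In case~(2), propose $p$.

By the lemma, each answer other than approval eliminates at least a third of $W$, except possibly a positive counterexample $e$ with $|e|>L$. Such an $e$ has a subinstance $e'$ with at most $mN$ facts that is accepted by the same members of $W$: keep one homomorphic image of each. Since $p$ rejects $e'$, the answer still eliminates a third of $W$ if $L\geq mN$. Otherwise $L$ more than doubles, and this happens at most $\lceil\log_2N\rceil$ times before $L\geq mN$. The total number of questions is at most $\log_{3/2}N+\lceil\log_2N\rceil+1\leq3\log_2N+2$.
\end{proof}

\begin{thm}\label{thm:fast}
There is a deterministic strategy that, given a CQ $q$ with at most $n$ atoms, finds any CQ $q^*$ with $\dist(q,q^*)\leq d$ using $O(d\log(n+d))$ questions. Its proposals have $O(n+d)$ atoms. Its membership questions have $O((n+d)(n+d+\ell))$ facts, where $\ell$ is the size of the largest counterexample so far.

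For every $\delta>0$, a randomized strategy with a $\Sigma^p_2$-oracle achieves, with probability at least $1-\delta$, the same bounds and a running time polynomial in $n$, $d$, $\ell$ and $\log(1/\delta)$.
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:finite} to $V_D$ for $D=1,2,4,\dots$, with $m=n+D$. A proposal is approved for some $D<2d$, and the bounds $O(D\log(n+D))$ sum to $O(d\log(n+d))$.

For the second part, note that $\core(q)$ can be computed with an NP-oracle, and that membership in the current set $W$ is in $P^{NP}$. So the $\Sigma^p_2$-oracle decides whether $W$ is empty. Uniformly random witnesses of a polynomial-time relation can be generated in probabilistic polynomial time with an NP-oracle, with an exponentially small probability of reporting failure~\cite{BGP}. This result relativizes, so we can sample uniformly from $W$.

There are $2^{\mathrm{poly}(mL)}$ examples of size at most $3mL$. Before the $t$th question, draw a sample from $W$ of size polynomial in $mL$ and $\log(t/\delta)$. By Hoeffding's inequality, except with probability $\delta/(2t^2)$, the sample estimates $\pi(e)$ within $1/12$ for all these examples. Apply Lemma~\ref{lem:majority} to the sample. With respect to the sample, satisfying~(1) and being critical are properties in $P^{NP}$. So prefix search with the oracle finds an example as in~(1) or, failing that, a member $p$ of $\mathcal H$ with the most values.

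The count in Proposition~\ref{prop:finite} now goes through with a quarter in place of a third. For a negative counterexample $e$, which may be large, we use $\pi(e)\geq\pi(p)>7/12$.
\end{proof}

For comparison, deciding whether a single fitting CQ lies within a given distance (written in unary) is already $\Sigma^p_2$-complete~\cite{repairs}.

\begin{rem}
Proposition~\ref{prop:finite} does not depend on edit distance. Suppose that any notion of proximity lists the CQs in a sequence, with the target in position $N\geq2$. Applying the proposition to the prefixes of length $2^{2^i}$ finds the target with $O(\log N)$ questions. Listing CQs by size shows that a CQ with $m\geq2$ atoms can be learned from scratch with $O(m\log m)$ questions.
\end{rem}

\subsection{Lower Bounds}

Both lower bounds follow from one family of queries by standard adversary arguments (cf.~\cite{Angluin,MT}).

\begin{thm}\label{thm:lower}
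Consider Boolean CQs over two binary relations. For all $n\geq1$ and $d\geq2$ there is a CQ $q$ with $n$ atoms such that, in the worst case over targets within distance $d$ of $q$, every deterministic strategy needs
\begin{enumerate}
\item $(n+d)^{\Omega(d)}$ proposals if it asks no membership questions, and
\item $\Omega(d\log(n+d))$ questions in general.
\end{enumerate}
\end{thm}
\begin{proof}
Let $c=\lfloor d/2\rfloor$ and $N=n+c$. Let $P$ be the path $R(y_0,y_1),\dots,R(y_{N-1},y_N)$, and let $q$ consist of its first $n$ atoms. For $X\subseteq[c]\times[N]$, let
\[I_X=P\cup\{S(y_i,y_j)\mid(i,j)\in X\}.\]
The targets are the CQs $I_f$, for functions $f:[c]\to[N]$ viewed as sets of pairs. The only endomorphism of $P$ is the identity. So each $I_f$ is a connected core within distance $2c\leq d$ of $q$, and $I_f\to I_X$ iff $f\subseteq X$.

1. Let $p$ be proposed. If no $I_f$ maps to $p$, return $p$ as a negative counterexample. This excludes no target. Otherwise $I_g\to p$ for some $g$. Return, as a positive counterexample, the disjoint union of $I_{X_1},\dots,I_{X_c}$, where $X_i$ contains all pairs except $(i,g(i))$. It is rejected by $I_g$, and hence by $p$, and it is accepted by every other target. Each answer thus excludes at most one of the $N^c=(n+d)^{\Omega(d)}$ targets.

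2. Let $b=\lfloor\log_2N\rfloor$ and $M=cb$. Identify the functions $f:[c]\to[2^b]$ with strings in $\{0,1\}^M$. Each bit is the label of an example $I_X$: for a bit of $f(i)$, omit the pairs $(i,j)$ for which this bit of $j$ is $0$. The user maintains the set $W$ of strings consistent with all answers, and answers membership questions by majority. A proposal determines a string through its labels on these $M$ examples, and at most $2^{0.82M}$ strings are within Hamming distance $M/4$ of it. While $|W|\geq2^{0.82M+1}$, at least half of $W$ is further away. Then some bit differs from the proposal for at least an eighth of $W$, and the user returns the corresponding example. So at least $(0.18M-1)/3$ questions are answered without approval, and $M=\Omega(d\log(n+d))$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Changing the current query as little as possible is guaranteed to reach the target exactly when the core of the target is c-acyclic. Measuring distance from the original query restores convergence, but can take exponentially many counterexamples. When the system may also ask for labels, the number of questions drops to $O(d\log(n+d))$ for all CQs.

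Several questions remain. For targets with a loop block, we proved divergence only on a specially constructed presentation with large batches. We do not know whether it also occurs when the examples arrive one at a time in order of size. The strategy of Theorem~\ref{thm:fast} uses a $\Sigma^p_2$-oracle, and it is open whether a number of questions polynomial in $d$ and $\log n$ can be achieved for all CQs in polynomial time, even with an NP-oracle. Finally, Lemma~\ref{lem:majority} rests on preservation under products, which fails for unions of CQs. It would be interesting to know how many questions are needed to repair those.

\begin{thebibliography}{99}

\bibitem{ACKT} B.~Alexe, B.~ten Cate, Ph.~G.~Kolaitis, and W.-C.~Tan. Characterizing schema mappings via data examples. \emph{ACM Trans. Database Syst.}, 36(4), 2011.

\bibitem{Angluin} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4), 1988.

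\bibitem{BGP} M.~Bellare, O.~Goldreich, and E.~Petrank. Uniform generation of NP-witnesses using an NP-oracle. \emph{Inf. Comput.}, 163(2), 2000.

\bibitem{BCGKT} N.~H.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.}, 52(3), 1996.

\bibitem{tCD} B.~ten Cate and V.~Dalmau. Conjunctive queries: unique characterizations and exact learnability. In \emph{ICDT}, 2021. arXiv:2008.06824.

\bibitem{tCDK} B.~ten Cate, V.~Dalmau, and Ph.~G.~Kolaitis. Learning schema mappings. \emph{ACM Trans. Database Syst.}, 38(4), 2013.

\bibitem{repairs} B.~ten Cate, Ph.~G.~Kolaitis, and C.~Lutz. Query repairs. In \emph{ICDT}, 2025. Extended version on arXiv.

\bibitem{CC} R.~S.~M.~Chan and R.~Cotterell. Interactive program induction with language model priors. arXiv:2611.18485, 2026.

\bibitem{CF} H.~Chase and J.~Freitag. Bounds in query learning. In \emph{COLT}, 2020. arXiv:1904.10122.

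\bibitem{Erdos} P.~Erd\H{o}s. Graph theory and probability. \emph{Canad. J. Math.}, 11, 1959.

\bibitem{FV} T.~Feder and M.~Y.~Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{FNT} J.~Foniok, J.~Ne\v{s}et\v{r}il, and C.~Tardif. Generalised dualities and maximal finite antichains in the homomorphism order of relational structures. \emph{European J. Combin.}, 29(4), 2008.

\bibitem{Gold} E.~M.~Gold. Language identification in the limit. \emph{Information and Control}, 10(5), 1967.

\bibitem{GSST} J.~Goldsmith, R.~H.~Sloan, B.~Sz\"or\'enyi, and Gy.~Tur\'an. Theory revision with queries: Horn, read-once, and parity formulas. \emph{Artificial Intelligence}, 156(2), 2004.

\bibitem{GST} J.~Goldsmith, R.~H.~Sloan, and Gy.~Tur\'an. Theory revision with queries: DNF formulas. \emph{Machine Learning}, 47, 2002.

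\bibitem{HN} P.~Hell and J.~Ne\v{s}et\v{r}il. \emph{Graphs and Homomorphisms}. Oxford University Press, 2004.

\bibitem{HPRW} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{J. ACM}, 43(5), 1996.

\bibitem{Kelly} K.~T.~Kelly. Iterated belief revision, reliability, and inductive amnesia. \emph{Erkenntnis}, 50, 1999.

\bibitem{MT} W.~Maass and Gy.~Tur\'an. Lower bound methods and separation results for on-line learning models. \emph{Machine Learning}, 9, 1992.

\end{thebibliography}

\end{document}
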